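\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\kf}{\kappa_{\nabla f}}
\newcommand{\kg}{\kappa_g}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}

\title{A Short Convergence Proof for Projected Stochastic Momentum Methods for Equality-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the convergence theorem of Wang, Piermarini, Zhu, and Curtis for their projected stochastic Adam method for problems with nonlinear equality constraints. No assumption is added, every admissible parameter choice is covered, and the constants are matched or improved. The scaled Adam direction is treated as a damped heavy-ball direction, so that one summation by parts accounts for the momentum. The dependence between a gradient estimate and its own scaling is then handled by a scalar inequality that involves a single iteration and no surrogate second moment. The same argument yields those authors' theorem for the projected heavy-ball method.
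\end{abstract}

\section{Introduction}

The heavy-ball method \cite{Polyak} and Adam \cite{KingmaBa} are standard ways of adding momentum to a stochastic-gradient iteration. Wang, Piermarini, Zhu, and Curtis \cite{WPZC} adapted both to nonlinear equality constraints, working within the stochastic sequential quadratic programming (SQP) framework of \cite{BCRZ}. Their main result, \cite[Theorem~3.2]{WPZC}, concerns the Adam variant. It bounds the average stationarity and feasibility errors explicitly, for any step size in $(0,1]$ and any decay rates $0\le\beta_1<\beta_2<1$, and it depends on the stabilization parameter $\epsilon$ only through a logarithm.

The proof in \cite{WPZC} follows D\'efossez, Bottou, Bach, and Usunier \cite{DBBU}. It expands the momentum into all past gradient estimates and introduces a surrogate second moment for each pair of an iteration and a lag. The resulting double and triple sums are bounded by means of several weighted geometric series and two logarithmic summation lemmas. The central estimate, which bounds the error caused by the surrogates, is imported from the appendix of \cite{DBBU}.

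Our contribution is a proof that needs no surrogates, no expansion over lags, and no imported estimates. It has three steps. First, summation by parts gives a merit-function bound for any direction satisfying $t_k=b\,\theta_k\circ t_{k-1}+z_k$ with $b\in[0,1)$ and $\theta_k\in[0,1]^n$ (Lemma~\ref{lem.merit}). Second, the Adam direction has this form with $\theta_{k,i}^2+z_{k,i}^2\le1$, so one telescoping sum controls all error terms (Lemma~\ref{lem.log}). Third, $z_k$ is a descent direction in expectation, up to an error controlled by the same sum (Lemma~\ref{lem.descent}). We obtain the bound of \cite{WPZC} with twice the coefficient on the stationarity measure. The first step alone gives the heavy-ball result \cite[Theorem~3.1]{WPZC}.

Several ingredients come from the unconstrained literature. The closest antecedent of the first step is the work of Zou et al.\ \cite{Zou}, who use a one-step recursion, with ratio governed by $\beta_1/\sqrt{\beta_2}$, for the inner product of the gradient and the step. This ratio also appears in \cite{WangGap}. Adam is written as a heavy-ball method with varying coefficients in \cite{HongLin}, and momentum is handled by summation by parts in \cite{AMMC}. The telescoping logarithm is that of \cite{WWB} and \cite[Lemma~5.2]{DBBU}. For the constraints, we keep the merit function and the projector estimate of \cite{WPZC}, and we include their short derivations.

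The part that we have not seen elsewhere is the proof of the third step. The analyses in \cite{WWB,Zou,DBBU,WangGap} divide the gradient estimate by a surrogate denominator and then bound a difference of reciprocals; the previous denominator plays this role in \cite{WangAda}. We instead \emph{multiply} the scaled estimate by the part of the denominator that is already known, so a small denominator causes no difficulty. Other short analyses of Adam do not yield the theorem considered here, even without constraints: the bounds in \cite{Guo} grow polynomially in $1/\epsilon$, and the rates in \cite{Peng} assume a positive lower bound on the magnitudes of the scaled updates or on their expectations.

\subsection{Outline}

Section~\ref{sec.framework} states the problem and proves the bound shared by the two methods. Section~\ref{sec.analysis} applies it to the heavy-ball method and then to Adam. Section~\ref{sec.conclusion} concludes.

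\section{Problem Formulation and a Common SQP Framework}\label{sec.framework}

Given $f:\R^n\to\R$ and $c:\R^n\to\R^m$, consider
\[
\min_{x\in\R^n}\ f(x)\quad\text{subject to}\quad c(x)=0,
\]
where $\nabla f$ is available only through stochastic estimates. Let $J:=\nabla c^T$. Where $J$ has full row rank, put
\[
J^\dagger:=J^T(JJ^T)^{-1},\qquad P:=I-J^\dagger J,\qquad p:=P\nabla f.
\]
Thus $P$ is the orthogonal projector onto the null space of $J$, and $x$ is first-order stationary exactly when $p(x)=0$ and $c(x)=0$. We write $c_k,J_k,P_k,p_k$ for the values at $x_k$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $e$ is the vector of ones, and $\circ$ is the componentwise product. Quotients and square roots of vectors are also componentwise.

Both methods of \cite{WPZC} are instances of Algorithm~\ref{alg}. They differ only in the vector $t_k$ and the deterministic factor $\eta_k>0$.

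\begin{algorithm}[ht]
\caption{Common form of the projected momentum methods of \cite{WPZC}}\label{alg}
\begin{algorithmic}[1]
\Require $x_1\in\R^n$, $\alpha\in(0,1]$, $\{\rho_k\}\subset[\rho_{\min},\rho_{\max}]\subset(0,1]$, $\{h_k\}\subset[h_{\min},h_{\max}]\subset(0,\infty)$, and $\{\eta_k\}$
\For{$k=1,2,\dots$}
\State draw an estimate $g_k$ of $\nabla f(x_k)$
\State $v_k\gets-\rho_kJ_k^\dagger c_k$ and $u_k\gets-h_k^{-1}P_kg_k$
\State form $t_k$ from $u_1,\dots,u_k$
\State $d_k\gets v_k+\eta_kP_kt_k$ and $x_{k+1}\gets x_k+\alpha d_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\F_k$ be the $\sigma$-algebra generated by $g_1,\dots,g_{k-1}$, and let $\E_k:=\E[\,\cdot\mid\F_k]$. The following is \cite[Assumption~3.1]{WPZC} without its bound on $\|J\|$, which we do not need. It is in force throughout.

\begin{assumption}\label{ass.basic}
All iterates lie in an open convex set $\X$ on which $f$ and $c$ are continuously differentiable, $f\ge f_{\inf}$, $\|\nabla f\|\le\kf$, and $\|c\|\le\kappa_c$. On $\X$, the maps $\nabla f$ and $J$ are Lipschitz with constants $L_{\nabla f}$ and $\hat L_J$, and $J$ has full row rank with singular values at least $\sigma_{\min}$. These constants, other than $f_{\inf}$, are positive. For all $k\in\N$,
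\[
\E_k[P_kg_k]=p_k\qquad\text{and}\qquad\E_k[\|P_kg_k-p_k\|^2]\le M^2.
\]
\end{assumption}

Taylor's theorem gives, for $x,x+d\in\X$,
\begin{equation}\label{eq.taylor}
f(x+d)\le f(x)+\nabla f(x)^Td+\tfrac12L_{\nabla f}\|d\|^2,\qquad
\|c(x+d)\|_1\le\|c(x)+J(x)d\|_1+\tfrac12L_J\|d\|^2.
\end{equation}
Here $L_J$ is any constant for which the second inequality holds, such as $\sqrt m\,\hat L_J$. As in \cite{WPZC}, we use the merit function
\[
\phi:=\tau f+\|c\|_1,\qquad\text{where}\quad\tau:=\frac{\sigma_{\min}\rho_{\min}}{\sigma_{\min}\rho_{\min}+\kf\rho_{\max}}.
\]
We also abbreviate
\[
\Delta:=\phi(x_1)-\tau f_{\inf},\qquad L_\phi:=\tau L_{\nabla f}+L_J,\qquad
\kg:=\sqrt{M^2+\kf^2},\qquad V:=\frac{\rho_{\max}\kappa_c}{\sigma_{\min}}.
\]

The first lemma and its argument are from \cite[Lemma~3.1]{WPZC}, where $L$ is called $L_{P\nabla f}$. Any other Lipschitz constant of $p$ may be used in its place below.

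\begin{lemma}\label{lem.lip}
The map $p$ is Lipschitz on $\X$ with constant $L:=L_{\nabla f}+2\kf\hat L_J/\sigma_{\min}$.
\end{lemma}
\begin{proof}
The matrix $(I-P(x))P(y)=J(x)^\dagger(J(x)-J(y))P(y)$ has norm at most $\hat L_J\|x-y\|/\sigma_{\min}$. Exchanging $x$ and $y$ and transposing gives the same bound for $P(x)(I-P(y))$. The second matrix minus the first is $P(x)-P(y)$. Now use $p(x)-p(y)=P(x)(\nabla f(x)-\nabla f(y))+(P(x)-P(y))\nabla f(y)$.
\end{proof}

From now on, fix an arbitrary $K\in\N$. We measure a sequence $y=\{y_k\}$ of random vectors by the $L^2$ norm
\[
\rms{y}:=\Big(\frac1K\sum_{k=1}^K\E[\|y_k\|^2]\Big)^{1/2}.
\]
If $y_0=0$, then the delayed sequence $\{y_{k-1}\}$ has norm at most $\rms{y}$. The next lemma contains our whole treatment of momentum. It makes no use of conditional expectations.

\begin{lemma}\label{lem.merit}
Suppose that $\eta_k\le\bar\eta$ for all $k$ and that
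\begin{equation}\label{eq.rec}
t_0=0,\qquad t_k=b\,\theta_k\circ t_{k-1}+z_k,
\end{equation}
for a constant $b\in[0,1)$ and random vectors $\theta_k\in[0,1]^n$ and $z_k\in\R^n$ with $\rms{z}\le\zeta<\infty$. Put
\[
W_k:=\sum_{j=k}^Kb^{j-k}\eta_j\in\Big[\eta_k,\frac{\bar\eta}{1-b}\Big]\qquad\text{and}\qquad
D:=\Big(V^2+\frac{\bar\eta^2\zeta^2}{(1-b)^2}\Big)^{1/2}.
\]
Then
\begin{equation}\label{eq.merit}
\frac1K\sum_{k=1}^K\E\big[-W_kp_k^Tz_k+\rho_{\min}\|c_k\|_1\big]
\le\frac{\Delta}{\alpha\tau K}+\frac{b\bar\eta\zeta}{(1-b)^2}\big(\kf\rms{e-\theta}+\alpha LD\big)+\frac{\alpha L_\phi D^2}{2\tau}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq.rec}, $\rms{t}$ is finite and $\rms{t}\le b\rms{t}+\zeta$, so $\rms{t}\le\zeta/(1-b)$. Since $v_k$ is orthogonal to $P_kt_k$ and $\|v_k\|\le\rho_{\max}\|c_k\|/\sigma_{\min}\le V$, we also have $\rms{d}\le D$.

Next, $J_kd_k=-\rho_kc_k$ and $\alpha\rho_k\le1$ give $\|c_k+\alpha J_kd_k\|_1\le(1-\alpha\rho_{\min})\|c_k\|_1$. The choice of $\tau$ gives
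$\tau\nabla f(x_k)^Tv_k\le\tau\kf\rho_{\max}\|c_k\|_1/\sigma_{\min}=(1-\tau)\rho_{\min}\|c_k\|_1$. Hence, by \eqref{eq.taylor},
\[
\phi(x_{k+1})-\phi(x_k)\le\alpha\tau\big(\eta_kp_k^Tt_k-\rho_{\min}\|c_k\|_1\big)+\tfrac12\alpha^2L_\phi\|d_k\|^2.
\]
Sum over $k$, use $\phi(x_{K+1})\ge\tau f_{\inf}$, and take expectations to obtain
\begin{equation}\label{eq.summed}
\frac1K\sum_{k=1}^K\E\big[-\eta_kp_k^Tt_k+\rho_{\min}\|c_k\|_1\big]\le\frac{\Delta}{\alpha\tau K}+\frac{\alpha L_\phi D^2}{2\tau}.
\end{equation}

Set $W_{K+1}:=0$, $p_0:=p_1$, and $d_0:=0$. Since $\eta_k=W_k-bW_{k+1}$, summation by parts and \eqref{eq.rec} give
\[
\sum_{k=1}^K\eta_kp_k^Tt_k=\sum_{k=1}^KW_k\big(p_k^Tt_k-b\,p_{k-1}^Tt_{k-1}\big)
=\sum_{k=1}^KW_kp_k^Tz_k+\sum_{k=1}^KbW_k(\theta_k\circ p_k-p_{k-1})^Tt_{k-1}.
\]
By Lemma~\ref{lem.lip}, $\|\theta_k\circ p_k-p_{k-1}\|\le\kf\|e-\theta_k\|+\alpha L\|d_{k-1}\|$. The Cauchy--Schwarz inequality therefore bounds the expectation of the last sum by
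\[
K\cdot\frac{b\bar\eta}{1-b}\cdot\big(\kf\rms{e-\theta}+\alpha LD\big)\cdot\frac{\zeta}{1-b}.
\]
Substituting into \eqref{eq.summed} proves \eqref{eq.merit}.
\end{proof}

\section{Analysis of the Momentum-based Algorithms}\label{sec.analysis}

For each method, it remains to bound $\rms{z}$ and $\rms{e-\theta}$ from above and $\E[-p_k^Tz_k]$ from below.

\subsection{Projected Stochastic Heavy-Ball SQP}

The heavy-ball method \cite[Algorithm~2]{WPZC} is Algorithm~\ref{alg} with
\begin{equation}\label{eq.hb}
t_0=0,\qquad t_k=\beta t_{k-1}+u_k,\qquad\eta_k=1,\qquad\text{where}\quad\beta\in[0,1).
\end{equation}
This already has the form \eqref{eq.rec}, and we recover \cite[Theorem~3.1]{WPZC} with the same constant.

\begin{theorem}\label{thm.hb}
Under Assumption~\ref{ass.basic}, the method \eqref{eq.hb} satisfies, for every $K\in\N$,
\[
\frac1K\sum_{k=1}^K\E\big[h_{\max}^{-1}\|p_k\|^2+\rho_{\min}\|c_k\|_1\big]\le\frac{\Delta}{\alpha\tau K}+\frac{\alpha C}{\tau},
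\]
where $C:=\frac{\tau\beta L}{1-\beta}\big(\frac12V^2+T^2\big)+\frac12L_\phi(V^2+T^2)$ and $T:=\frac{\kg}{h_{\min}(1-\beta)}$.
\end{theorem}
\begin{proof}
Assumption~\ref{ass.basic} gives $\E_k[\|u_k\|^2]\le\kg^2/h_{\min}^2$ and $\E_k[-p_k^Tu_k]=\|p_k\|^2/h_k$. Apply Lemma~\ref{lem.merit} with $b=\beta$, $\theta_k=e$, $z_k=u_k$, $\bar\eta=1$, and $\zeta=\kg/h_{\min}$. Then $W_k\ge1$ and $D^2=V^2+T^2$. The middle term on the right of \eqref{eq.merit} equals $\alpha\beta LTD/(1-\beta)$, and $TD\le\frac12(T^2+D^2)=\frac12V^2+T^2$.
\end{proof}

\subsection{Projected Stochastic Adam SQP}

Let $0\le\beta_1<\beta_2<1$ and $\epsilon>0$. The Adam method \cite[Algorithm~3]{WPZC} is Algorithm~\ref{alg} with $r_0=s_0=0$ and
\begin{equation}\label{eq.adam}
r_k=\beta_1r_{k-1}+u_k,\quad s_k=\beta_2s_{k-1}+u_k\circ u_k,\quad
t_k=\frac{r_k}{\sqrt{s_k+\epsilon e}},\quad\eta_k=(1-\beta_1)\sqrt{\frac{1-\beta_2^k}{1-\beta_2}}.
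\end{equation}
Its analysis has one further hypothesis, which is that of \cite[Assumption~3.2]{WPZC}.

\begin{assumption}\label{ass.adam}
For all $k\in\N$, one has $\|u_k\|_\infty^2+\epsilon\le\kg^2/h_k^2$.
\end{assumption}

Write $w_k:=\sqrt{s_k+\epsilon e}$ for $k\ge0$. Dividing the recursion for $r_k$ by $w_k$ gives \eqref{eq.rec} with
\[
b:=\frac{\beta_1}{\sqrt{\beta_2}}<1,\qquad\theta_k:=\frac{\sqrt{\beta_2}\,w_{k-1}}{w_k},\qquad z_k:=\frac{u_k}{w_k}.
\]
By Assumption~\ref{ass.adam}, for every $k\ge1$ and every coordinate $i$,
\begin{equation}\label{eq.wbar}
w_{k,i}\le\Big(\sum_{j=1}^k\beta_2^{k-j}(u_{j,i}^2+\epsilon)\Big)^{1/2}\le\frac{\kg}{h_{\min}}\sqrt{\frac{1-\beta_2^k}{1-\beta_2}}=:\bar w_k.
\end{equation}
Both norms needed for Lemma~\ref{lem.merit} are controlled by the logarithmic factor that appears in \cite{WPZC}, namely
\[
S:=n\left(\frac1K\log\Big(1+\frac{\kg^2}{h_{\min}^2(1-\beta_2)\epsilon}\Big)-\log\beta_2\right).
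\]

\begin{lemma}\label{lem.log}
One has $\theta_k\in(0,1]^n$ for all $k\in\N$, $\rms{z}^2\le S$, and $\rms{e-\theta}^2\le S$.
\end{lemma}
\begin{proof}
Since $w_{k,i}^2\ge\beta_2w_{k-1,i}^2+u_{k,i}^2$, we have $\theta_{k,i}^2+z_{k,i}^2\le1$. Thus $\theta_{k,i}\in(0,1]$ and
\[
\max\{z_{k,i}^2,(1-\theta_{k,i})^2\}\le1-\theta_{k,i}^2\le-\log\theta_{k,i}^2=\log w_{k,i}^2-\log w_{k-1,i}^2-\log\beta_2.
\]
Sum over $k$ and $i$, and use $w_{0,i}^2=\epsilon$ and \eqref{eq.wbar}.
\end{proof}

The numerator and denominator of $z_k$ both depend on $g_k$. The next lemma bounds the resulting loss of descent.

\begin{lemma}\label{lem.descent}
For all $k\in\N$,
\[
\frac{\|p_k\|^2}{h_k\bar w_k}\le\E_k[-p_k^Tz_k]+2\kg\E_k[\|z_k\|^2].
\]
\end{lemma}
\begin{proof}
Fix $i$ and write $u,w,z$ for $u_{k,i},w_{k,i},z_{k,i}$. Then $w^2=a^2+u^2$, where $a:=\sqrt{\beta_2s_{k-1,i}+\epsilon}$ is $\F_k$-measurable. Since $0<a\le w$,
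\[
|u-az|=|u|\Big(1-\frac aw\Big)\le|u|\Big(1-\frac{a^2}{w^2}\Big)=|u|z^2\le\frac{\kg}{h_k}z^2.
\]
With $\mu:=\E_k[u]=-p_{k,i}/h_k$, $\nu:=\E_k[z]$, and $\delta:=(\kg/h_k)\E_k[z^2]$, it follows that
\[
|\mu-a\nu|\le\delta.
\]
We use this twice. Multiplying by $|\nu|\le1$ gives $\mu\nu+\delta\ge a\nu^2\ge0$. Multiplying by $|\mu|$ gives
\[
\mu^2\le a\mu\nu+|\mu|\delta\le a(\mu\nu+\delta)+|\mu|\delta\le\bar w_k(\mu\nu+2\delta).
\]
The last step holds because $\mu\nu+\delta\ge0$ and $\max\{a,|u|\}\le w\le\bar w_k$. Multiply by $h_k/\bar w_k$ and sum over $i$.
\end{proof}

We can now prove the main theorem. The constants $G_1,\dots,G_4$ are those of \cite{WPZC}.

\begin{theorem}\label{thm.adam}
Let Assumptions~\ref{ass.basic} and~\ref{ass.adam} hold. Put $\gamma:=\beta_1/\beta_2$ and
\[
G_1:=\frac{\tau\beta_1L^2}{\kg(1-\beta_2)^{3/2}},\quad
G_2:=\frac{(1-\beta_1)L_\phi}{2(1-\beta_2)},\quad
G_3:=\frac{\tau\beta_1(1+\beta_1)L^2V^2}{4\kg(1-\beta_1)^{3/2}\sqrt{1-\beta_2}},\quad
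G_4:=\frac{L_\phi V^2}{2}.
\]
Then the method \eqref{eq.adam} satisfies, for every $K\in\N$,
\begin{multline}\label{eq.final}
\frac1K\sum_{k=1}^K\E\left[\frac{h_{\min}(1-\beta_1)}{h_{\max}\kg}\|p_k\|^2+\rho_{\min}\|c_k\|_1\right]\\
\le\frac{\Delta}{\alpha\tau K}+\frac{6\kg S}{(1-\gamma)\sqrt{1-\beta_2}}
+\frac{(\alpha^2G_1+\alpha G_2)S}{\tau(1-\gamma)}+\frac{\alpha^2G_3+\alpha G_4}{\tau}.
\end{multline}
\end{theorem}
\begin{proof}
Let $\mathcal E$ be the left-hand side of \eqref{eq.final}. By Lemma~\ref{lem.log}, Lemma~\ref{lem.merit} applies with $\zeta=\sqrt S$ and $\bar\eta=(1-\beta_1)/\sqrt{1-\beta_2}$. Put $Q:=\bar\eta/(1-b)^2$, so that $D^2=V^2+\bar\eta QS$. The weights are deterministic and satisfy
\[
\frac{W_k}{\bar w_k}\ge\frac{\eta_k}{\bar w_k}=\frac{h_{\min}(1-\beta_1)}{\kg}\qquad\text{and}\qquad W_k\le(1-b)Q.
\]
Multiplying the inequality of Lemma~\ref{lem.descent} by $W_k$ thus shows that $\mathcal E$ exceeds the left-hand side of \eqref{eq.merit} by at most $2(1-b)Q\kg S$. The middle term on the right of \eqref{eq.merit} is at most $bQ(\kg S+\alpha LD\sqrt S)$. Therefore
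\begin{equation}\label{eq.sharp}
\mathcal E\le\frac{\Delta}{\alpha\tau K}+Q\big(2\kg S+b\alpha LD\sqrt S\big)+\frac{\alpha L_\phi D^2}{2\tau}.
\end{equation}

It remains to express this in the stated constants. Since $b^2=\beta_1\gamma$, we have $2b\le\beta_1+\gamma$. This gives both $(1-b)^2\ge(1-\beta_1)(1-\gamma)$ and $1-b\ge(1-\beta_1)/2$. Using also $b^2\le\beta_1$, we get
\[
Q\le\frac1{(1-\gamma)\sqrt{1-\beta_2}}\qquad\text{and}\qquad b^2Q\le\frac{4\beta_1}{(1-\beta_1)\sqrt{1-\beta_2}}.
\]
Insert $b\alpha LD\sqrt S\le4\kg S+b^2\alpha^2L^2D^2/(16\kg)$ into \eqref{eq.sharp} and apply these two bounds:
\[
\mathcal E\le\frac{\Delta}{\alpha\tau K}+\frac{6\kg S}{(1-\gamma)\sqrt{1-\beta_2}}
+\left(\frac{\alpha^2\beta_1L^2}{4\kg(1-\beta_1)\sqrt{1-\beta_2}}+\frac{\alpha L_\phi}{2\tau}\right)
\left(\frac{(1-\beta_1)S}{(1-\beta_2)(1-\gamma)}+V^2\right).
\]
In the last product, the terms containing $S$ sum to $(\frac14\alpha^2G_1+\alpha G_2)S/(\tau(1-\gamma))$, and those containing $V^2$ sum to at most $(\alpha^2G_3+\alpha G_4)/\tau$.
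\end{proof}

Theorem~\ref{thm.adam} implies \cite[Theorem~3.2]{WPZC} in full. The inequality there is obtained from \eqref{eq.final} by halving the coefficient of $\|p_k\|^2$ and multiplying the second term on the right by
\[
\frac{h_{\max}}{h_{\min}}\sqrt{\frac{1-\beta_1}{1-\gamma}}\ge1,
\]
and both changes weaken it. If $\beta_1$, $\epsilon$, and the problem constants are fixed, then the choices $\alpha=K^{-1/2}$ and $\beta_2=1-1/K$ give $S=\mathcal O(K^{-1}\log K)$ as $K\to\infty$. The right-hand side of \eqref{eq.final} is then $\mathcal O(K^{-1/2}\log K)$.

The intermediate bound \eqref{eq.sharp} holds more generally. Its proof uses only $\beta_1^2<\beta_2<1$, and it allows any deterministic factors that are at least the $\eta_k$ in \eqref{eq.adam} and at most some constant $\bar\eta$. In particular, the factors need not be monotone. The first-moment bias correction of \cite{KingmaBa}, which is dropped in \cite{DBBU,WPZC} to secure monotonicity, can therefore be restored: with $\eta_k/(1-\beta_1^k)$ in place of $\eta_k$, inequality \eqref{eq.sharp} holds with $Q$ and $D$ computed from $\bar\eta=(1-\beta_2)^{-1/2}$.

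\section{Conclusion}\label{sec.conclusion}

Both convergence theorems of \cite{WPZC} follow from one merit-function bound for damped heavy-ball directions. Adam requires only two further facts: a telescoping logarithm bounds the scaled estimates and the damping together, and the elementary inequality $|u-az|\le|u|z^2$ bounds the loss of descent due to scaling.

\end{document}
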